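# Minimax Rates for Direct Effects when a Sticky Shared State Drives Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms often decide whom to treat by consulting the same prices, budgets or models through which their users interfere. Hays and Raghavan (2025) estimate the average direct effect under shared-state interference by double machine learning (DML), under a product-rate condition on the nuisance errors. They leave open the case in which the shared state affects treatment. We determine how far the rate condition can be relaxed in that case when the state is *sticky*, meaning that it is kept with probability $\lambda>0$ after each arrival. Let propensities lie in $[\zeta,1-\zeta]$, and let $\epsilon_m,\epsilon_f$ be the errors of the propensity and outcome models. If $\lambda+\zeta>1$, root-$T$ estimation needs no nuisance estimates and no smoothness. Otherwise it is possible if and only if $\epsilon_m\min\{\epsilon_m,\epsilon_f\}=O(T^{-1/2})$. Without nuisance estimates, the minimax error is of order $\sqrt{\log\log T/T}$ when $\lambda+\zeta=1$, and $T^{-\omega/2}$ up to logarithms when $\lambda+\zeta<1$. Here $\omega$ is the probability that planar Brownian motion started at the origin leaves an explicit convex set before hitting $[\zeta,1-\zeta]$.

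## 1 Introduction

An advertising system throttles a campaign according to its pacing variables. A marketplace offers more coupons when posted prices are high. A recommender explores at a rate set by its current model. In each case a shared state carries interference between users and also confounds their treatment. That state is usually revised only from time to time, so several users in a row face the same value.

Hays and Raghavan (2025) formalize shared-state interference and prove root-$T$ asymptotic normality of a DML estimator of the average direct effect (ADE). Their Assumption 4.2 asks for consistent propensity and outcome models whose errors have product $o(T^{-1/2})$. Their treatments depend only on iid covariates. Their model therefore contains the iid problem, where the product rate cannot be improved without further structure (Jin and Syrgkanis, 2024).

Their discussion proposes letting the shared state influence treatment. This is where the dynamics can change the answer, because the confounder is now a Markov chain that can repeat itself. We ask how much nuisance learning is still needed.

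**Contributions.** Section 2 defines a model in which the state is refreshed with probability $1-\lambda$ after each arrival. The new state may depend on the last unit's covariates, treatment and outcome. Section 3 gives a general upper bound for a reweighted DML estimator and a converse that applies to every estimator. Sections 4 and 5 use them to prove the last three rows below. Errors are root mean squared errors.

| Stickiness | Root-$T$ estimation is possible | Minimax error without nuisance estimates |
|---|---|---|
| $\lambda=0$ (prior work) | iff $\epsilon_m\epsilon_f=O(T^{-1/2})$ | constant |
| $0<\lambda<1-\zeta$ | iff $\epsilon_m\min\{\epsilon_m,\epsilon_f\}=O(T^{-1/2})$ | $T^{-\omega/2}$, up to logarithms |
| $\lambda=1-\zeta$ | iff $\epsilon_m\min\{\epsilon_m,\epsilon_f\}=O(T^{-1/2})$ | $\sqrt{\log\log T/T}$ |
| $\lambda>1-\zeta$ | always | $T^{-1/2}$ |

The lower bounds use fully observed, geometrically ergodic chains with detailed balance, so they hold under Assumption 2.1(a) of Hays and Raghavan. The upper bounds do not need detailed balance.

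### 1.1 Related work

**DML with dependent data.** Hays and Raghavan (2025), Ballinari and Wehrli (2024) and Ciganovic et al. (2026) extend the guarantees of Chernozhukov et al. (2018) to dependent sequences. In those analyses dependence is something to control. Here it supplies information that iid data lack.

**Limits of black-box nuisance estimation.** We use the structure-agnostic framework of Balakrishnan et al. (2023), in which only the $L^2$ errors of the nuisance estimates are restricted. Jin and Syrgkanis (2024) prove that the product rate is optimal for average treatment effects in this framework. That no uniformly consistent estimator exists without nuisance information goes back to Robins and Ritov (1997).

**Repeated confounder values.** Polynomial bias corrections within groups appear in Lee and Weidner (2021) and Dhaene and Weidner (2023). Zeng et al. (2024) and Tan and Syrgkanis (2026) determine the minimax rate for iid discrete confounders. Appendix B compares our results with these and credits the techniques we borrow.

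## 2 Modeling a Sticky Shared State

Units arrive one at a time, and each is treated with a probability set by the shared state. After each arrival, an independent coin decides whether the state is kept or refreshed.

### 2.1 Setting

**Notation.** Fix known constants $\lambda\in(0,1)$, $\zeta\in(0,1/2)$ and $\rho\in[0,1)$, and put $I=[\zeta,1-\zeta]$. The letters $c,C$ denote positive constants that depend only on these three and may change between lines. We write $a\asymp b$ if $cb\le a\le Cb$. Total variation distance takes values in $[0,1]$.

**Model.** Unit $t$ has covariates $X_t$, a binary treatment $D_t$ and an outcome $Y_t\in[-1,1]$. It faces a shared state $H_t$ in a Euclidean space. We observe $W_t=(X_t,D_t,H_t,Y_t)$ and a refresh indicator $R_t$ for $t\le T$.

**Assumption 2.1.**

(a) *Arrivals.* The $X_t$ are iid, and $X_t$ is independent of $H_t$ and the past. Given these, $D_t\sim\mathrm{Ber}(m^*(H_t))$, where $m^*$ takes values in $I$. Then $Y_t$ is drawn from a fixed kernel given $(D_t,X_t,H_t)$, with mean $f^*(D_t,X_t,H_t)$.

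(b) *Stickiness.* Next, $R_t\sim\mathrm{Ber}(1-\lambda)$ is drawn independently. If $R_t=0$, then $H_{t+1}=H_t$. If $R_t=1$, then $H_{t+1}\sim Q(W_t,\cdot)$ for an unknown kernel $Q$.

(c) *Mixing.* Any two laws $Q(w,\cdot)$ and $Q(w',\cdot)$ are within total variation $\rho$, and $H_1$ has the stationary law $\pi$.

The functions $m^*$ and $f^*$ need only be measurable. Section 5.3 lets the propensity depend on covariate strata as well.

A *spell* consists of the units between consecutive refreshes. Let $N$ be its length and $K$ the number of its units in a given arm. If that arm has propensity $p$ at the spell's state, then $(N,K)$ has law

$$P_p(n,k)=(1-\lambda)\lambda^{n-1}\binom nk p^k(1-p)^{n-k},\qquad n\ge1,\quad 0\le k\le n. \tag{2.1}$$

We write $\mathbb E_p$ for expectation under this law. We also use the formula $P_z(n,k)$ for complex $z$, and put $P_\mu=\int P_p\,\mu(dp)$ for a signed measure $\mu$.

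**Estimand.** By stationarity, the ADE is

$$\psi^*=\mathbb E[f^*(1,X_1,H_1)-f^*(0,X_1,H_1)].$$

**Nuisance estimates.** The analyst is given fixed functions $\hat m$ and $\hat f$, trained for example on an auxiliary sample. They take values in $I$ and $[-1,1]$ respectively. For some $\epsilon_m,\epsilon_f\in(0,1]$ and both arms $a$,

$$\|(\hat m-m^*)(H_1)\|_{L^2}\le\epsilon_m,\qquad \|(\hat f-f^*)(a,X_1,H_1)\|_{L^2}\le\epsilon_f. \tag{2.2}$$

Taking $\epsilon_m=\epsilon_f=1$ describes an analyst with no nuisance estimates, since $\hat m\equiv\zeta$ and $\hat f\equiv0$ then always qualify. The minimax error is

$$\mathcal R_T=\inf_{\hat\psi}\ \sup\ \|\hat\psi-\psi^*\|_{L^2}.$$

The estimator sees the data and $(\hat m,\hat f)$. The supremum is over all models and nuisance estimates satisfying Assumption 2.1 and (2.2). Our bounds are stated in terms of

$$\epsilon=\epsilon_m\min\{\epsilon_m,\epsilon_f\},\qquad \Lambda=16+\epsilon\sqrt T.$$

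The constant 16 only ensures that $\log\log\Lambda>1$.

**Examples.** Assumption 2.1(b) is the price-adjustment rule of Calvo (1983). It also holds when users and update events follow independent Poisson processes, as when a model is retrained or a cache expires at random times.

## 3 Spell-Weighted DML and a Converse

The treatments within a spell carry information about its propensity. We use them by letting the weight on the residuals depend on $(N,K)$. A *weight family* is a collection of real functions $w_{\hat p}(n,k)$, measurable in $\hat p\in I$, with $w_{\hat p}(n,0)=0$. The last restriction reflects that a spell with no units in an arm has no residuals for it.

**Algorithm 1 (Spell-weighted DML).**

1. Take the first $\lceil(1-\lambda)T/2\rceil$ spells. Return 0 if they are not all complete at time $T$.
2. For each spell and arm $a$, let $\hat p$ be the probability that $\hat m$ assigns to arm $a$. With sums over the spell and $0/0=0$, compute
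$$\varphi^a=\frac1N\sum_t\hat f(a,X_t,H_t)+\frac{w_{\hat p}(N,K)}{K}\sum_{t:\,D_t=a}\big(Y_t-\hat f(a,X_t,H_t)\big).$$
3. Return the average of $\varphi^1-\varphi^0$ over these spells.

The choice $w_{\hat p}(n,k)=k/(n\hat p)$ gives the usual augmented inverse probability weighting score, averaged within each spell. Its bias factor $1-\mathbb E_pw_{\hat p}$ equals $1-p/\hat p$. Other weights can make this factor much smaller.

**Theorem 3.1.** *Suppose that for all $p,\hat p\in I$,*

$$|1-\mathbb E_pw_{\hat p}|\le\beta(p-\hat p)^2,\qquad \mathbb E_pw_{\hat p}^2\le v^2 .$$

*Then Algorithm 1 has error at most $C\{\beta\epsilon+(1+v)/\sqrt T\}$.*

The converse says that any accurate estimator, of whatever form, implies the existence of weights with small bias and small norm. For a probability measure $\mu$ on $I$ and $\alpha\in(0,1]$, define the sequence

$$\Phi(z)=\left(\sqrt{\frac{k(1+\alpha)^{k-1}}{P_\mu(n,k)}}\;P_z(n,k)\right)_{1\le k\le n}. \tag{3.1}$$

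We write $\|\cdot\|$ for the $\ell^2$ norm and $\langle w,x\rangle=\sum w_{n,k}x_{n,k}$.

**Theorem 3.2.** *Suppose that $\mu$ is the point mass at $\zeta$, or that $\epsilon_m=1$. Let $0<A\le\min\{\sqrt\alpha,\epsilon_f/\epsilon_m\}$, and let $I_0\subseteq I$ be an interval on which $\|\Phi\|<\infty$. Then there is a real $w\in\ell^2$ such that $B(z)=1-\langle w,\Phi(z)\rangle$ satisfies*

$$\|w\|\le8\sqrt T\,\mathcal R_T,\qquad \sup_{p\in I_0}|B(p)|\le\frac{4\mathcal R_T}{A\epsilon_m^2}.$$

**Applying the theorems.** Since $\Phi(0)=0$, we always have $B(0)=1$: no weighting recovers an arm that is never assigned. Overlap excludes the propensity 0. However, $B$ is analytic on any open set where $\|\Phi\|$ is bounded. If such a set connects $I_0$ to 0, then $B$ can be small on $I_0$ only when $\|w\|$ is large. The regimes below correspond to 0 lying outside, on the boundary of, or inside the relevant domain.

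## 4 Rate Conditions for Root-$T$ Estimation

This section finds the exact replacement for the product-rate condition.

### 4.1 Estimator

By (2.1), the statistic

$$\chi_{n,k}=\frac{\mathbb 1\{N=n,\ K=k\}}{(1-\lambda)\lambda^{n-1}\binom nk}$$

satisfies

$$\mathbb E_p\chi_{n,k}=p^k(1-p)^{n-k},\qquad \mathbb E_p\chi_{n,k}^2=\frac{p^k(1-p)^{n-k}}{(1-\lambda)\lambda^{n-1}\binom nk}. \tag{4.1}$$

For an integer $\ell\ge0$, define

$$w^{(\ell)}_{\hat p}=\sum_{n=1}^{\ell}\chi_{n,1}+\frac{2\chi_{\ell+1,1}}{\hat p}-\frac{\chi_{\ell+2,2}}{\hat p^2},\qquad w^{(\infty)}=\sum_{n\ge1}\chi_{n,1}.$$

Summing a geometric series gives

$$1-\mathbb E_pw^{(\ell)}_{\hat p}=(1-p)^\ell(1-p/\hat p)^2,\qquad \mathbb E_pw^{(\infty)}=1. \tag{4.2}$$

### 4.2 Minimax rates

**Theorem 4.1.** *The following hold uniformly over $T\ge1$ and $\epsilon_m,\epsilon_f\in(0,1]$.*

*(a) If $\lambda+\zeta>1$, then $\sqrt T\,\mathcal R_T\asymp1$.*

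*(b) If $\lambda+\zeta=1$, then $\sqrt T\,\mathcal R_T\asymp\sqrt{\log\log\Lambda}$.*

*(c) If $\lambda+\zeta<1$, then $c\Lambda^{c}\le\sqrt T\,\mathcal R_T\le C\Lambda$.*

*In particular, when $\lambda+\zeta\le1$, we have $\mathcal R_T=O(T^{-1/2})$ if and only if $\epsilon_m\min\{\epsilon_m,\epsilon_f\}=O(T^{-1/2})$.*

Part (a) applies when a refresh is less likely than either arm. With $\hat f\equiv0$, its estimator uses only treatments, outcomes and refresh times, so the state itself may be unobserved.

Parts (b) and (c) show that stickiness breaks the symmetry between the two nuisances. A propensity model with error $T^{-1/4}$ suffices by itself for every $\lambda>0$. An outcome model by itself must have error $O(T^{-1/2})$. This threshold stays fixed as $\lambda$ increases to $1-\zeta$, and then disappears.

## 5 The Minimax Exponent

We now sharpen Theorem 4.1(c). In Sections 5.1 and 5.2 we assume $\lambda+\zeta<1$.

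### 5.1 Domain and exponent

For $p\in I$ and $z\in\mathbb C$, let

$$S_p(z)=\frac{|z|^2}{p}+\frac{|1-z|^2}{1-p}=1+\frac{|z-p|^2}{p(1-p)},$$

and define

$$\Omega_\lambda=\Big\{z:\lambda\min_{p\in I}S_p(z)<1\Big\}=\bigcup_{p\in I}\Big\{z:|z-p|<\sqrt{p(1-p)(1-\lambda)/\lambda}\Big\}. \tag{5.1}$$

The radius is concave in $p$, so $\Omega_\lambda$ is convex. It contains $I$, and it contains 0 and 1 exactly when $\lambda+\zeta<1$.

Let $\omega=\omega(\lambda)\in(0,1)$ be the probability that planar Brownian motion started at 0 reaches $\partial\Omega_\lambda$ before it reaches $I$. Equivalently, $\omega$ is the harmonic measure of $\partial\Omega_\lambda$ at 0 in $\Omega_\lambda\setminus I$.

### 5.2 Minimax rates

**Theorem 5.1.** *For all $T\ge1$ and $\epsilon_m,\epsilon_f\in(0,1]$,*

$$\sqrt T\,\mathcal R_T\le C\,\Lambda^{1-\omega}\log\Lambda .$$

*If $\epsilon_m=1$, then for every $\epsilon_f\in(0,1]$ also*

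$$\sqrt T\,\mathcal R_T\ge c\,\Lambda^{1-\omega}(\log\Lambda)^{-3/2}.$$

*In particular, without nuisance estimates, $\mathcal R_T=T^{-\omega/2}$ up to logarithmic factors.*

Whenever $\epsilon_m\epsilon_f$ is polynomially larger than $T^{-1/2}$, the upper bound improves on the product rate by a polynomial factor.

The exponent is easy to bound numerically. If $\sqrt\lambda\le1-2\zeta$, then $\Omega_\lambda$ is the ellipse $|z|+|1-z|<\lambda^{-1/2}$. Let $g$ be the Green function of $\mathbb C\setminus I$ with pole at infinity. The maximum principle gives

$$\frac{g(0)}{\max_{\partial\Omega_\lambda}g}\le\omega\le\frac{g(0)}{\min_{\partial\Omega_\lambda}g},\qquad g(0)=\log\frac{1+2\sqrt{\zeta(1-\zeta)}}{1-2\zeta}.$$

For $\zeta=0.1$ and $\lambda=1/2$, where spells average two units, this yields $0.59<\omega<0.67$. As $\lambda\to0$, it yields $\omega\sim2g(0)/\log(1/\lambda)$. The exponent therefore vanishes only logarithmically as repeated states become rare.

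### 5.3 Covariate-dependent assignment

Suppose the covariate space is divided into finitely many known strata with known probabilities $\gamma_1,\dots,\gamma_G>0$. Let $m^*$ and $\hat m$ depend arbitrarily on both the stratum and the shared state. Put $\gamma=\min_j\gamma_j$.

**Corollary 5.2.** *Theorems 4.1 and 5.1 hold in this model with $\lambda$ replaced by $\lambda\gamma/(1-\lambda+\lambda\gamma)$, and with constants that also depend on the $\gamma_j$. In particular, root-$T$ estimation without nuisance estimates is possible if and only if*

$$\gamma\cdot\frac{\lambda}{1-\lambda}\cdot\frac{\zeta}{1-\zeta}>1 .$$

## 6 Discussion

When a sticky shared state drives treatment, the product-rate condition is never the exact requirement for root-$T$ estimation. It is replaced either by a weaker, asymmetric condition or by no condition, and the boundary between the two cases is $\lambda+\zeta=1$.

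Several questions remain. The bounds in Theorem 5.1 differ by a factor $(\log\Lambda)^{5/2}$. When $\lambda+\zeta<1$ and $\epsilon_m$ is polynomially small, we determine the root-$T$ threshold but not the exact exponent beyond it. Our weights are chosen for their rates, and practical use would call for optimizing their variance. Finally, we assume exogenous refreshes at a known rate. Refreshes triggered by outcomes, as when a purchase depletes inventory, need a different analysis.

## A Background

**Covariance inequality.** Let $(Z_i)$ be a stationary Markov chain in which any two transition laws are within total variation $\rho$. Its uniform mixing coefficient at lag $j$ is at most $\rho^j$. The inequality of Ibragimov (1962) gives

$$|\mathrm{Cov}(F(Z_1),F(Z_{1+j}))|\le2\rho^{j/2}\,\mathbb EF(Z_1)^2. \tag{A.1}$$

**Harmonic measure.** Let $U\subset\mathbb C$ be a bounded convex domain and $E\subset U$ a closed segment of positive length. There is a unique function $u_{U,E}$ that is continuous on $\overline U$, harmonic on $U\setminus E$, equal to 0 on $E$ and equal to 1 on $\partial U$. Thus $\omega(\lambda)=u_{\Omega_\lambda,I}(0)$.

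The *two-constants theorem* (Ransford, 1995, Section 4.3) says that if $B$ is analytic on $U$, with $|B|\le a$ on $E$ and $|B|\le b$ on $U$, then

$$|B(z)|\le a^{1-u_{U,E}(z)}\,b^{u_{U,E}(z)}. \tag{A.2}$$

There is also a conformal map $\phi$ from $U\setminus E$ onto an annulus $\{1<|\xi|<R\}$, with $|\phi|=R^{u_{U,E}}$ (Ahlfors, 1979, Chapter 6). The number $R$ increases with $U$.

## B Additional Related Work

*Comparison to Zeng et al. (2024) and Tan and Syrgkanis (2026).* For $T$ iid observations and a confounder with $d$ values, these papers establish the mean squared error rate $T^{-1}+(d/(T\log T))^2$. Their repetitions occur by chance and vanish when $d$ is very large. Ours come from the dynamics, so our rates are uniform over all state spaces.

*Comparison to higher-order corrections.* Reducing the bias to a higher power of the nuisance error is the idea of Robins et al. (2008), Mackey et al. (2018) and, for panels, Bonhomme et al. (2024). The weight $w^{(0)}$ is an elementary instance. The weight $w^{(\infty)}$ is a randomized series estimator in the spirit of Rhee and Glynn (2015), with the refresh supplying the randomization. Lee and Weidner (2021) use polynomial weights within covariate cells to bound treatment effects. Our contributions are the lower bounds, the critical rate and the exponent $\omega$.

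*Comparison to Polyanskiy et al. (2017) and Polyanskiy and Wu (2019).* Theorem 3.2 adapts the duality between linear estimators and two-point tests developed in those papers, following Donoho and Liu (1991) and Juditsky and Nemirovski (2009). We also take from them the strategy of evaluating the resulting optimization problem by complex analysis. The additional difficulty here is that one weight must have small variance at every propensity. This leads to the union of discs (5.1) and to Lemma E.3.

## C Further details and proofs for Section 3

The upper bound treats spells as observations of a Markov chain. The converse places random propensities and outcome means on a state space so large that different spells almost never share a state.

*Proof of Theorem 3.1.* Continue the process past time $T$, and let $Z_i$ be all the data in spell $i$. Let $\bar Q$ be the transition kernel of the state from one spell to the next. The kernel of $H_t$ is $\lambda\,\mathrm{Id}+(1-\lambda)\bar Q$, so $\pi$ is stationary for $\bar Q$. Hence $(Z_i)$ is a stationary Markov chain. By Assumption 2.1(c), it satisfies (A.1).

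Fix an arm $a$ and condition on the spell's state $h$. Write $p(h)$ and $\hat p(h)$ for the true and estimated probabilities of the arm, and let $\Delta(h)=\mathbb E(f^*-\hat f)(a,X_1,h)$. Given $h$, the spell's length and its treatments, each residual in arm $a$ has mean $\Delta(h)$. Therefore

$$\mathbb E[\varphi^a\mid h]=\mathbb Ef^*(a,X_1,h)-\big(1-\mathbb E_{p(h)}w_{\hat p(h)}\big)\Delta(h).$$

Since $|\Delta|\le2$ and $|p-\hat p|\le1$, the bias for this arm is at most

$$\beta\int(p-\hat p)^2|\Delta|\,d\pi\le\beta\min\{2\epsilon_m^2,\ \epsilon_m\epsilon_f\}\le2\beta\epsilon .$$

Also $|\varphi^a|\le1+2|w_{\hat p}(N,K)|$, so (A.1) bounds the variance of the average by $C(1+v^2)/T$.

The number of complete spells is $\mathrm{Bin}(T,1-\lambda)$. The algorithm therefore stops at step 1 with probability at most $e^{-cT}$, and its error is then at most 2. ∎

*Proof of Theorem 3.2.* For a finitely supported signed measure $\nu$ on $I_0$, write $\|\nu\|_1=\sum_p|\nu\{p\}|$ and $\Phi\nu=\sum_p\nu\{p\}\Phi(p)$. Rescaling $\nu$ and applying Lemma C.1 below gives

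$$|\nu(I_0)|\le\frac{4\mathcal R_T}{A\epsilon_m^2}\|\nu\|_1+8\sqrt T\,\mathcal R_T\,\|\Phi\nu\|.$$

By the Hahn–Banach theorem, the linear functional $(\nu,\Phi\nu)\mapsto\nu(I_0)$ extends to all pairs $(\nu,x)$ with real $x\in\ell^2$, with the same bound. The extension has the form $F(\nu)+\langle w,x\rangle$, where

$$|F(\nu)|\le\frac{4\mathcal R_T}{A\epsilon_m^2}\|\nu\|_1,\qquad\|w\|\le8\sqrt T\,\mathcal R_T .$$

Taking $\nu$ to be the point mass at $p$ gives $F(\nu)=1-\langle w,\Phi(p)\rangle=B(p)$. ∎

The lemma turns a signed measure into two families of models that are hard to tell apart.

**Lemma C.1.** *Under the conditions of Theorem 3.2, if $\|\nu\|_1\le\epsilon_m^2/2$ and $\|\Phi\nu\|\le1/(4A\sqrt T)$, then $\mathcal R_T\ge A|\nu(I_0)|/2$.*

*Proof.* Use trivial covariates and the state space $\{1,\dots,d\}$, with each refresh uniform on that space. Give the states iid types $(p,\sigma)$ as follows:

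- With probability $1-\|\nu\|_1\ge1/2$, draw $p\sim\mu$ and set $\sigma=0$.
- For each atom $p$ of $\nu$, use the type $(p,\operatorname{sign}\nu\{p\})$ with probability $|\nu\{p\}|$.

A state of type $(p,\sigma)$ has propensity $p$, and its control outcomes are 0. Under hypothesis $\pm$, its treated outcomes are independent signs with mean $\pm A\sigma$. Every such model satisfies Assumption 2.1. The law of $(W_t,W_{t+1})$ is symmetric, so detailed balance also holds.

Take $\hat m\equiv\zeta$ and $\hat f\equiv0$, fix $T$, and let $d\to\infty$. By the law of large numbers, $\psi^*\to\pm A\nu(I_0)$. The squared outcome error in the treated arm tends to $A^2\|\nu\|_1\le\epsilon_f^2/2$. If $\mu$ is the point mass at $\zeta$, the squared propensity error is at most $\|\nu\|_1+o(1)$. If $\epsilon_m=1$, the propensity constraint is vacuous. So (2.2) holds with prior probability tending to 1.

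Reveal the first $T$ spells, which contain the data. With probability tending to 1 their states are distinct. Given distinct states, the spells' remaining data are iid, with a law that does not depend on the state labels. The positions of treated units are uniform given $(n,k)$ under both hypotheses. It therefore suffices to compare the laws $\mathsf P_\pm$ of $(n,k,y)$, where $y\in\{\pm1\}^k$ lists the treated outcomes.

Expanding $\prod_j(1\pm A\sigma y_j)$ gives

$$\mathsf P_+-\mathsf P_-=2^{1-k}P_\nu(n,k)\sum_{\substack{J\subseteq\{1,\dots,k\}\\|J|\text{ odd}}}A^{|J|}\prod_{j\in J}y_j,\qquad \mathsf P_-\ge2^{-k-1}P_\mu(n,k).$$

The products of signs are orthonormal under the uniform law. Moreover,

$$\sum_{|J|\text{ odd}}A^{2|J|}\le(1+A^2)^k-1\le A^2k(1+\alpha)^{k-1}.$$

Hence $\chi^2(\mathsf P_+\|\mathsf P_-)\le8A^2\|\Phi\nu\|^2\le1/(2T)$. The Kullback–Leibler divergence for $T$ independent spells is at most $1/2$. By Pinsker's inequality, the two mixtures are within total variation $1/2+o(1)$.

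Any test of the two hypotheses, including the one based on the sign of an estimator, thus has average error probability at least $1/4-o(1)$. Letting $d\to\infty$ gives $\mathcal R_T^2\ge A^2\nu(I_0)^2/4$. ∎

## D Further details and proofs for Section 4

In this appendix and the next, write $M=\sqrt T\,\mathcal R_T$ and $L=\log\Lambda$. The upper bounds follow from the explicit weights. The lower bounds apply Theorem 3.2 with most propensities at the edge of the overlap interval.

*Proof of Theorem 4.1.*

**Upper bounds.** The statistics $\chi_{n,1}$ have disjoint supports, so (4.1) gives

$$\mathbb E_p\Big(\sum_{n\le\ell}\chi_{n,1}\Big)^2\le\frac1{1-\lambda}\sum_{n\le\ell}\frac1n\Big(\frac{1-\zeta}{\lambda}\Big)^{n-1}.$$

We apply Theorem 3.1 using (4.2).

- For (a), the series converges. The weight $w^{(\infty)}$ has $\beta=0$ and $v\le C$.
- For (b), take $\ell=\lceil L/\zeta\rceil$, so that $\beta\le\zeta^{-2}/\Lambda$. The last two terms of $w^{(\ell)}$ have bounded second moments by (4.1). Hence $v^2\le C(1+\log\ell)\le C\log L$.
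- For (c), take $\ell=0$, so that $\beta,v\le C$.

**A parametric lower bound.** Take states $\pm1$, $m^*\equiv1/2$, $Y_t=D_tH_t$ and exact nuisance estimates. Let each refresh produce state 1 with probability $1/2\pm1/(8\sqrt T)$. The two data laws have Kullback–Leibler divergence at most $1/2$, and their ADEs differ by $1/(2\sqrt T)$. Thus $M\ge c$ in every regime. This completes (a). It also lets us assume from now on that $\Lambda$ exceeds a large constant.

**Setup for (b) and (c).** Let $\mu$ be the point mass at $\zeta$, $\alpha=1$ and $A=\min\{1,\epsilon_f/\epsilon_m\}$. Then $A\epsilon_m^2=\epsilon$. The identity $\sum_k\binom nk k2^{k-1}x^ky^{n-k}=nx(2x+y)^{n-1}$ gives

$$\langle\Phi(z),\Phi(z')\rangle=\frac{(1-\lambda)zz'}{\zeta\,\{1-\lambda V(z,z')\}^2},\qquad V(z,z')=\frac{2zz'}{\zeta}+\frac{(1-z)(1-z')}{1-\zeta}, \tag{D.1}$$

provided $\lambda V(z,\bar z)<1$ and $\lambda V(z',\bar z')<1$. Taking $z'=\bar z$ gives $\|\Phi(z)\|^2$.

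Put $r=\zeta/(2-\zeta)$, so that $r<\zeta<2r$. Since $\lambda\le1-\zeta$, whenever $V(z,z')\ge0$ we have

$$1-\lambda V(z,z')\ge1-(1-\zeta)V(z,z')=z+z'-zz'/r. \tag{D.2}$$

For $z'=\bar z$, the right side equals $(r^2-|z-r|^2)/r$. So $\|\Phi\|$ is locally bounded on the disc $|z-r|<r$.

Fix $I_0=[\zeta,\zeta_1]$ with $\zeta<\zeta_1<\min\{2r,1-\zeta\}$. For $\Lambda\ge32$, Theorem 3.2 provides $w$ and $B$ with

$$\|w\|\le8M,\qquad |B|\le8M/\Lambda\ \text{ on }I_0. \tag{D.3}$$

By the Cauchy–Schwarz inequality, the series defining $B$ converges uniformly on any set where $\|\Phi\|$ is bounded. Hence $B$ is analytic on any such open set.

**Lower bound in (c).** On the closed disc $|z-r|\le r$ we have $\lambda V(z,\bar z)\le\lambda/(1-\zeta)<1$. So $\|\Phi\|\le C$ on a slightly larger open disc $U$, which contains 0. There $|B|\le1+CM\le CM$, because $M\ge c$. By (A.2) and (D.3),

$$1=|B(0)|\le CM\Lambda^{-(1-u_{U,I_0}(0))}.$$

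Since $u_{U,I_0}(0)<1$, this gives $M\ge c\Lambda^c$.

**Lower bound in (b).** This is Lemma D.1. ∎

At the critical point, 0 lies on the boundary of the disc. We show that $B$ stays small at about $\log L$ dyadic points approaching 0, and that each point contributes a nearly orthogonal component to $w$.

**Lemma D.1.** *If $\lambda\le1-\zeta$ and $\Lambda$ is sufficiently large, then (D.3) implies $M\ge c\sqrt{\log L}$.*

*Proof.* We may assume $M\le L$. Fix $r'$ with $\zeta_1-r<r'<r$. Let $U$ be the interior of the convex hull of 0 and the disc $|z-r|\le r'$. It contains $(0,\zeta_1]$.

The function $(r^2-|z-r|^2)/r$ is concave, vanishes at 0, and is at least $c$ on that disc. It is therefore at least $c|z|$ on $U$. By (D.1) and (D.2), $\|\Phi\|\le C$ on $U$, and hence $|B|\le CL$ there.

Let $u=1-u_{U,I_0}$ and $x_j=\zeta2^{-j}$ for $j\ge1$. For $0<x\le\zeta/2$, the disc of radius $cx$ about $x$ lies in $U\setminus I_0$, where $u$ is positive and harmonic. A chain of Harnack inequalities gives $u(x_j)\ge c_0^j$ for a constant $c_0\in(0,1)$.

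Let $J$ be the largest integer with $c_0^J\ge L^{-1/2}$, so that $J\asymp\log L$. For $j\le J$ and large $\Lambda$, (A.2) and (D.3) give

$$|B(x_j)|\le CL\,\Lambda^{-u(x_j)}\le CL\,e^{-\sqrt L}\le\tfrac12 .$$

Thus $\langle w,\Phi(x_j)\rangle\ge1/2$ for each $j\le J$.

For $x,x'\in(0,\zeta]$ we have $xx'\le\zeta(x+x')/2$, and so $x+x'-xx'/r\ge\zeta(x+x')/2$. By (D.1) and (D.2),

$$0\le\langle\Phi(x_i),\Phi(x_j)\rangle\le\frac{Cx_ix_j}{(x_i+x_j)^2}\le C2^{-|i-j|}.$$

Consequently,

$$\frac J2\le\Big\langle w,\sum_{j\le J}\Phi(x_j)\Big\rangle\le 8M\sqrt{CJ},$$

which gives $M\ge c\sqrt J$. ∎

## E Further details and proofs for Section 5

The lower bound spreads the propensities over all of $I$, which makes the bias function analytic on almost all of $\Omega_\lambda$. The upper bound constructs an extremal analytic function and then realizes it as a bias function. Three supporting lemmas follow the main proof.

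*Proof of Theorem 5.1.*

**Lower bound.** Let $\epsilon_m=1$. Since $M\ge c$, we may assume $\Lambda$ is large. Take $\mu$ uniform on $I$, $\alpha=1/L$, $A=\epsilon_f/\sqrt L$ and $I_0=I$.

The function $p\mapsto\log P_p(n,k)$ is $(n/\zeta)$-Lipschitz on $I$. Hence $P_\mu(n,k)\ge cP_p(n,k)/n$ for every $p\in I$. The binomial theorem then gives

$$\|\Phi(z)\|^2\le C\sum_{n\ge1}n^2\big\{(1+\alpha)\lambda S_p(z)\big\}^n\qquad\text{for every }p\in I.$$

Put $\lambda'=\lambda(1+1/L)^2$, which is less than $1-\zeta$ for large $\Lambda$. For $z\in\Omega_{\lambda'}$, choose $p$ with $\lambda'S_p(z)<1$. This yields $\|\Phi(z)\|^2\le CL^3$.

Theorem 3.2 now provides an analytic function $B$ on $\Omega_{\lambda'}$ with

$$B(0)=1,\qquad|B|\le CM\sqrt L/\Lambda\ \text{ on }I,\qquad|B|\le CML^{3/2}\ \text{ on }\Omega_{\lambda'}.$$

By (A.2), $1\le CML^{3/2}\Lambda^{-(1-\omega(\lambda'))}$. Lemma E.1 gives $|\omega(\lambda')-\omega|\le C/L$, so $\Lambda^{\omega(\lambda')}\asymp\Lambda^{\omega}$. Hence $M\ge cL^{-3/2}\Lambda^{1-\omega}$.

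**Upper bound.** Put $\lambda_1=\lambda(1-1/(2L))$ and $\lambda_2=\lambda(1-1/L)$. Both lie in $[\lambda/2,\lambda)$, and $\overline{\Omega}_{\lambda_1}\subset\Omega_{\lambda_2}$.

Lemmas E.1 and E.2 give an analytic function $F$ on $\Omega_{\lambda_2}$, real on $I$, with

$$F(0)=1,\qquad|F|\le C\Lambda^{-\omega}\ \text{ on }I,\qquad|F|\le C\Lambda^{1-\omega}\ \text{ on }\Omega_{\lambda_2}.$$

Define the analytic function

$$G_{\hat p}(z)=\frac{1-(1-z/\hat p)^2F(z)}{z}.$$

With the weights $v_s$ of Lemma E.3, set

$$w_{\hat p}=\operatorname{Re}\frac1{2\pi i}\oint_{\partial\Omega_{\lambda_1}}G_{\hat p}(s)\,v_s\,ds .$$

The contour is convex and bounded, so its length is at most $C$. It is bounded away from 0, so $|G_{\hat p}|\le C\Lambda^{1-\omega}$ on it. Minkowski's inequality and Lemma E.3 give

$$(\mathbb E_pw_{\hat p}^2)^{1/2}\le CL\Lambda^{1-\omega}.$$

By Fubini's theorem and Cauchy's formula, $\mathbb E_pw_{\hat p}=pG_{\hat p}(p)$. Therefore

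$$|1-\mathbb E_pw_{\hat p}|=(1-p/\hat p)^2|F(p)|\le C\Lambda^{-\omega}(p-\hat p)^2 .$$

Theorem 3.1 and the inequality $\epsilon\sqrt T\le\Lambda$ give $M\le CL\Lambda^{1-\omega}$. ∎

The first lemma shows that changing $\lambda$ by $O(1/L)$ costs only a constant factor.

**Lemma E.1 (Continuity).** *The function $\omega(\cdot)$ is nondecreasing, and it is Lipschitz on compact subintervals of $(0,1-\zeta)$.*

*Proof.* Take $\lambda'<\lambda''$ in such an interval. Let $u',u''$ be the harmonic measure functions of $\Omega_{\lambda'}\supset\Omega_{\lambda''}$, with $E=I$.

For $b\in\partial\Omega_{\lambda'}$, let $b'$ lie at distance 1 from $b$ along an outward normal. By convexity, the harmonic function $\log|z-b'|$ is nonnegative on $\overline\Omega_{\lambda'}$ and at least $c$ on $I$. The maximum principle gives

$$1-u'(z)\le C\log|z-b'|\le C|z-b|.$$

By (5.1), $\Omega_{\lambda'}$ lies within distance $C(\lambda''-\lambda')$ of the convex set $\Omega_{\lambda''}$. So each point of $\partial\Omega_{\lambda''}$ lies within that distance of $\partial\Omega_{\lambda'}$. Thus $0\le u''-u'\le C(\lambda''-\lambda')$ on $\partial\Omega_{\lambda''}$, while $u''-u'=0$ on $I$. The maximum principle gives the same bounds at 0. ∎

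The second lemma transplants Chebyshev polynomials to show that (A.2) is sharp up to constants.

**Lemma E.2 (Extremal function).** *For $\lambda'\in[\lambda/2,\lambda]$, there is an analytic function $F$ on $\Omega_{\lambda'}$, real on $I$, with $F(0)=1$, $|F|\le C\Lambda^{-\omega(\lambda')}$ on $I$, and $|F|\le2\Lambda^{1-\omega(\lambda')}$ on $\Omega_{\lambda'}$.*

*Proof.* Let $\phi$ map $\Omega_{\lambda'}\setminus I$ onto $\{1<|\xi|<R\}$ as in Appendix A. Since $\Omega_{\lambda'}\subseteq\Omega_{\lambda/2}$, we have $R\le C$. The analytic functions $\phi(z)$ and $\overline{\phi(\bar z)}$ have the same modulus, so after a rotation of $\phi$ they are equal.

Let $\Psi=(\phi+1/\phi)/2$. It is real on the real axis outside $I$. As $z\to I$ we have $|\phi(z)|\to1$, and so $\operatorname{Im}\Psi(z)\to0$. By Schwarz reflection, $\Psi$ extends analytically across $I$, with $\Psi(I)\subseteq[-1,1]$.

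Let $F_j$ be the Chebyshev polynomial of degree $j$ evaluated at $\Psi$. Off $I$ it equals $(\phi^j+\phi^{-j})/2$. Thus $|F_j|\le1$ on $I$ and $|F_j|\le R^j$ on $\Omega_{\lambda'}$. Since $\phi(0)$ is real, $|F_j(0)|\ge R^{j\omega(\lambda')}/2$.

Choose $j\ge0$ with $R^j\le\Lambda<R^{j+1}$, and take $F=F_j/F_j(0)$. ∎

The last lemma constructs an unbiased estimator of the Cauchy kernel whose variance is controlled at all propensities at once. For each pole $s$, it uses only spells whose fraction of units in the arm is near a value $q$ adapted to $s$.

**Lemma E.3 (Estimating the Cauchy kernel).** *Let $\lambda_1\in[\lambda/2,\lambda)$. For $s\in\partial\Omega_{\lambda_1}$ there are complex weights $v_s(n,k)$, measurable in $s$ and zero when $k=0$, such that for every $p\in I$,*

$$\mathbb E_pv_s=\frac p{s-p},\qquad\mathbb E_p|v_s|^2\le\frac{C}{(1-\lambda_1/\lambda)^2}.$$

*Proof.* Let $p_s$ minimize $S_p(s)$ over $p\in I$. By strict convexity, $p_s$ is unique and continuous in $s$. Also $S_{p_s}(s)=1/\lambda_1$. Define $q$ by

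$$q=\frac{\lambda_1|s|^2}{p_s},\qquad\text{so that}\qquad1-q=\frac{\lambda_1|1-s|^2}{1-p_s}. \tag{E.1}$$

The points 0 and 1 lie in the open set $\Omega_\lambda\subset\Omega_{\lambda_1}$. Hence $|s|$, $|1-s|$, $q$ and $1-q$ all lie in $[c,C]$.

Put $\kappa(p)=p^q(1-p)^{1-q}$. By (E.1),

$$(\log\kappa)'(p_s)=-\lambda_1\,\partial_pS_p(s)\big|_{p=p_s}.$$

The first-order condition for $p_s$ gives $(p-p_s)(\log\kappa)'(p_s)\le0$ for all $p\in I$. Since $\log\kappa$ is concave with its maximum at $q$,

$$\kappa(p)\le\kappa(p_s)\le\kappa(q)\qquad\text{for all }p\in I. \tag{E.2}$$

Let $k_n=\lfloor qn\rfloor$ and $\Pi_n(z)=z^{k_n}(z-1)^{n-k_n}$. Then

$$|\Pi_n(p)|\le C\kappa(p_s)^n,\qquad|\Pi_n(s)|^2\asymp\Big(\frac{\kappa(p_s)\kappa(q)}{\lambda_1}\Big)^n,\qquad\binom{n+1}{k_n+1}\ge\binom n{k_n}\ge\frac{c\,\kappa(q)^{-n}}{n+1}. \tag{E.3}$$

The first two bounds follow from (E.2) and (E.1). The last holds because the $\mathrm{Bin}(n,q)$ probability at $k_n$ is within a constant factor of that at the mode, which is at least $1/(n+1)$.

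Each $\Pi_{n+1}$ equals $\Pi_n$ times a monic linear factor. Telescoping gives Newton's expansion

$$\frac1{s-p}=\sum_{n<\ell}\frac{\Pi_n(p)}{\Pi_{n+1}(s)}+\frac{\Pi_\ell(p)}{\Pi_\ell(s)(s-p)}.$$

By (E.2) and (E.3), $|\Pi_\ell(p)/\Pi_\ell(s)|^2\le C\lambda_1^\ell$, so the remainder tends to 0. Define

$$v_s=\sum_{n\ge0}\frac{(-1)^{n-k_n}}{\Pi_{n+1}(s)}\,\chi_{n+1,\,k_n+1}.$$

Its terms have disjoint supports, all with $K\ge1$. By (4.1) and (E.3),

$$\mathbb E_p|v_s|^2=\sum_{n\ge0}\frac{p\,|\Pi_n(p)|}{(1-\lambda)\lambda^n\binom{n+1}{k_n+1}|\Pi_{n+1}(s)|^2}\le C\sum_{n\ge0}(n+1)\Big(\frac{\lambda_1}\lambda\Big)^n .$$

This is the claimed second-moment bound. In particular $v_s$ is integrable, and

$$\mathbb E_pv_s=\sum_{n\ge0}\frac{p\,\Pi_n(p)}{\Pi_{n+1}(s)}=\frac p{s-p}.\qquad∎$$

*Proof of Corollary 5.2.* After a unit from stratum $j$ arrives, another arrives before the next refresh with probability

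$$\lambda^{(j)}=\sum_{i\ge1}\lambda^i(1-\gamma_j)^{i-1}\gamma_j=\frac{\lambda\gamma_j}{1-\lambda+\lambda\gamma_j}.$$

A spell contains a unit from stratum $j$ with a known positive probability, independently of its state. Given that it does, its stratum-$j$ counts follow (2.1) with parameter $\lambda^{(j)}$.

For the upper bounds, compute the score of Algorithm 1 on these units using $\lambda^{(j)}$. Divide by the probability that the spell contains such a unit, and use 0 if it contains none. The proof of Theorem 3.1 applies to this score, with nuisance errors larger by a factor at most $\gamma_j^{-1/2}$. Average the stratum estimates with weights $\gamma_j$. By Lemma E.1, the upper bounds are largest, up to constants, for the smallest $\lambda^{(j)}$.

For the lower bounds, use the constructions above in the rarest stratum only. Give the other strata propensity $\zeta$ and outcome 0. Given the number of units from the rarest stratum, the rest of a spell's arrival pattern has the same law under both hypotheses. The $\chi^2$ divergence in Lemma C.1 is therefore multiplied by the probability that the spell contains such a unit, which is at most 1. Theorem 3.2 and its consequences follow with the stated parameter. ∎
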